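# On Probability Floors in Supervised Learning of Naive Bayes Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supervised likelihood of the Naive Bayes model is easy to maximize when the probabilities are only required to be positive. We ask how far from zero an efficient learner can keep them. Throughout, the data are complete and there are $M$ binary attributes. For two classes and any constants $0<\gamma'\le\gamma<1/2$, we show that it is NP-hard to distinguish samples fitted almost perfectly with all probabilities at least $\gamma$ from samples on which all parameters with probabilities at least $\gamma'$ score essentially no better than a coin. We then ask which floor allows an efficient learner to match the best score at floor $\gamma$. For two classes, each of frequency at least $\gamma$, the floor $\gamma^2/M$ suffices. When $\gamma$ is a fixed negative power of $M$, this cannot be raised by any fixed power of $M$ unless P = NP. For a fixed number of classes greater than two and constant $\gamma$, the floor $e^{-O(M)}$ suffices, and it is NP-hard to keep even the class probabilities above $e^{-M/100}$.

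## 1 Introduction

When a Bayesian network is used as a classifier, it is natural to fit its parameters to the supervised (conditional) likelihood. Wettig *et al.* (2002) proved that this can be done efficiently for Naive Bayes (NB) and many other structures. They pass to unnormalized logarithmic parameters, the *L-parameterization*, in which the score is concave, and afterwards transform the solution back to probability tables. They conclude that the standard parameterization has no non-global local maxima, although the score can have two peaks along a line.

Their parameter set consists of all strictly positive tables, and they note that the optimum may lie on its boundary. Their remedy is a prior on the L-parameters. Another obvious remedy is a *floor*, meaning that every probability must be at least some $\gamma>0$. The sample complexity bound of Greiner & Zhou (2002) and Greiner *et al.* (2005) is stated for maximization over just such a set. Any fixed number format for positive probabilities also imposes a floor.

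In this paper we show that tractability does not survive a floor, even for NB with binary attributes and complete data. It fails even if the learner may use a much lower floor than the models it competes with. Table 1 shows how low the learner has to go.

*Table 1: matching the best score at floor $\gamma$. The two-class algorithm assumes that each class has frequency at least $\gamma$. The constants $a>0$ and $0<\xi<1$ are arbitrary.*

| classes | floor $\gamma$ of the competitors | learner's floor: easy | learner's floor: NP-hard |
|---|---|---|---|
| 2 | constant $<1/2$ | $\gamma^2/M$ | any constant in $(0,\gamma]$ |
| 2 | $M^{-a}$ | $\gamma^2/M$ | $\gamma^2/M^{1-\xi}$ |
| fixed $K\ge3$ | constant $\le 1/K$ | $\gamma^{6M+3}$ | $e^{-M/100}$ |

The closest earlier negative results concern other situations. The NP-hardness theorem of Greiner *et al.* (2005) uses incomplete data and more complicated networks. Roos *et al.* (2005) exhibit local maxima for a structure that violates the graph condition of Wettig *et al.*, which NB satisfies. Guo *et al.* (2005) meet a similar structural obstacle to renormalization in maximum margin training. We know of no earlier hardness result for floored NB with complete data. The general phenomenon that a hypothesis class can be hard to fit while a larger one is easy goes back to Pitt & Valiant (1988).

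We proceed as follows. Section 2 defines the problem, and Section 3 expresses the floor in the L-parameterization. Section 4 gives the positive results. Section 5 prepares the reductions. The three rows of Table 1 are completed in Sections 6, 7 and 8, and Section 9 lists what remains open.

## 2 The Supervised Naive Bayes Model with a Floor

The class variable $X_0$ takes values in $\{1,\dots,K\}$ and the attributes $X_1,\dots,X_M$ take values in $\{0,1\}$. The standard parameters $\Theta=(\alpha,p)$ are
$$\alpha_k=P(X_0=k),\qquad p_{ki}=P(X_i=1\mid X_0=k),$$
all lying in $(0,1)$. We say that $\Theta$ *has floor* $\gamma$ if all the numbers $\alpha_k$, $p_{ki}$ and $1-p_{ki}$ are at least $\gamma$. We always assume $0<\gamma<1/2$ and $\gamma\le1/K$.

A sample $D$ is an explicit list of $N$ complete vectors $(k_j,x_j)$. The *loss* of $(k,x)$ is $-\log P(k\mid x,\Theta)$, with natural logarithms. The supervised score and its maximum at floor $\gamma$ are
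$$S(D;\Theta)=\sum_{j=1}^N\log P(k_j\mid x_j,\Theta),\qquad \mathrm{OPT}_\gamma(D)=\max_{\Theta\text{ with floor }\gamma}S(D;\Theta).$$

Let $\gamma'\le\gamma$, where both may depend on $M$. We call floor $\gamma$ *hard to match at floor* $\gamma'$ if, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the two cases
$$\mathrm{OPT}_\gamma(D)\ge\tau\qquad\text{and}\qquad \mathrm{OPT}_{\gamma'}(D)<\tau-N^{1-\varepsilon},\tag{1}$$
given $D$ and a rational $\tau$. The score of given parameters is easy to evaluate, and $\varepsilon$ is arbitrary. So unless P = NP, no polynomial-time learner can then always return parameters with floor $\gamma'$ and score at least $\mathrm{OPT}_\gamma(D)-N^{1-\varepsilon}$. For comparison, uniform tables are always within $N\log K$ of the optimum.

We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. For a vector $z$ and a set $T$ of coordinates, $z(T)=\sum_{i\in T}z_i$.

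## 3 The Floor in the L-Parameterization

We take class $K$ as the reference, which removes the redundancy of the L-parameters. The conditional distribution is then described by the affine functions
$$f_k(x)=\log\frac{P(k\mid x,\Theta)}{P(K\mid x,\Theta)}=b_k+\sum_{i=1}^Mw_{ki}x_i .$$
Put $q_i=p_{Ki}$ and $\psi(q,w)=\log(1-q+qe^w)$. Bayes' rule gives
$$p_{ki}=\frac{q_ie^{w_{ki}}}{1-q_i+q_ie^{w_{ki}}},\qquad \log\frac{\alpha_k}{\alpha_K}=b_k+\sum_{i=1}^M\psi(q_i,w_{ki}).\tag{2}$$
Conversely, for any $(b,w)$ and any $q\in(0,1)^M$, Eq. (2) defines standard parameters with these log-odds. This is the transformation in Theorem 1 of Wettig *et al.* (2002). Note that all $M$ normalizing terms are passed on to the class probabilities.

The function $\psi(q,w)$ lies between $0$ and $w$, is monotone in $q$, and is 1-Lipschitz in $w$. Define
$$\Lambda_\gamma=\log\frac{1-\gamma}{\gamma},\qquad \delta_\gamma(w)=\psi(\gamma,|w|).$$
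Then $\delta_\gamma(w)/|w|\to\gamma$ as $w\to0$, and
$$\gamma|w|\le\delta_\gamma(w)\le\min\{|w|,\ \gamma e^{|w|}\},\tag{3}$$
the first inequality being Jensen's.

**Lemma 1** *There is a $q$ such that $q$ and $p=qe^w/(1-q+qe^w)$ both lie in $[\gamma,1-\gamma]$ if and only if $|w|\le2\Lambda_\gamma$. As $q$ runs through these values, $\psi(q,w)$ fills the interval*
$$[\,-w^-+\delta_\gamma(w),\ \ w^+-\delta_\gamma(w)\,].$$

**Proof:** The logits of $p$ and $q$ differ by $w$ and must lie in $[-\Lambda_\gamma,\Lambda_\gamma]$. This gives the first claim.

Let $w\ge0$. The admissible $q$ form an interval. At its left end $q=\gamma$, so $\psi=\delta_\gamma(w)$. At its right end $p=1-\gamma$, and the identity $\psi(q,w)=w-\log(p+(1-p)e^w)$ gives $\psi=w-\delta_\gamma(w)$. The case $w<0$ follows from $\psi(q,w)=w+\psi(1-q,-w)$. □

For two classes we drop the index $k$ and write $f(x)=b+w\cdot x$. Over $\{0,1\}^M$ we have $\max f=b+\sum_iw_i^+$ and $\min f=b-\sum_iw_i^-$. Put $\Delta_\gamma(w)=\sum_i\delta_\gamma(w_i)$.

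**Proposition 1** *For $K=2$, the function $f$ is represented by parameters with floor $\gamma$ if and only if $|w_i|\le2\Lambda_\gamma$ for all $i$ and*
$$\Delta_\gamma(w)\le\Lambda_\gamma+\max f,\qquad \Delta_\gamma(w)\le\Lambda_\gamma-\min f.\tag{4}$$

**Proof:** By Lemma 1, attribute tables with floor $\gamma$ exist exactly when the bounds on $w_i$ hold. By (2), the resulting values of $\log(\alpha_1/\alpha_2)$ fill $[\min f+\Delta_\gamma(w),\ \max f-\Delta_\gamma(w)]$. The class probabilities can respect the floor exactly when this interval meets $[-\Lambda_\gamma,\Lambda_\gamma]$. □

Once the signs of the $w_i$ are fixed, these conditions are convex. Hence $\mathrm{OPT}_\gamma$ can be found by solving $2^M$ concave problems. Each of them can contribute its own local maximum.

**Example 1** *(The two peaks become traps).* Fix a rational $\theta\in(1/2,1-\gamma)$. Let all vectors of $D$ have class 1, and let the attributes have exactly the frequencies of $M$ independent Bernoulli($\theta$) variables. For $\sigma\in\{\pm1\}^M$, maximize $S$ over the compact set of parameters with floor $\gamma$ and $\sigma_iw_i\ge0$ for all $i$.

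Suppose that $w_i=0$ at a maximizer. Without changing $f$, we may set $p_{1i}=p_{2i}=q$ for some $q\in(\gamma,1-\gamma)$ with $\sigma_i(\theta-q)>0$. If we now vary $p_{1i}$ alone, the derivative of $S$ with respect to $w_i$ is $(\theta-q)\sum_jP(2\mid x_j,\Theta)$. This contradicts maximality.

So all $w_i$ are nonzero, and the maximizer is a local maximum among all parameters with floor $\gamma$. If some $w_i<0$, exchanging the two values of $X_i$ in the tables strictly increases $S$, because $\theta>1/2$. We therefore have at least $2^M-1$ non-global local maxima.

## 4 What Concavity Still Gives

If $\Theta$ has floor $\gamma$, then each $b_k$ is a sum of $M+1$ logarithms of ratios of numbers in $[\gamma,1-\gamma]$. Its L-parameters thus lie in the box
$$|w_{ki}|\le2\Lambda_\gamma,\qquad |b_k|\le(M+1)\Lambda_\gamma .\tag{5}$$
The score is concave in $(b,w)$ (Wettig *et al.*, 2002, Theorem 2). It can therefore be maximized over this box, to any prescribed number of digits, in polynomial time (Grötschel *et al.*, 1988). The maximum is at least $\mathrm{OPT}_\gamma(D)$. It remains to convert the solution into tables.

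**Theorem 1** *Let $(b,w)$ satisfy (5).*

*(i) It is represented by parameters with floor $\gamma^{6M+3}$.*

*(ii) If $K=2$ and each class has frequency at least $\gamma$ in $D$, there are parameters with floor $\gamma^2/M$ whose score is at least that of $(b,w)$.*

**Proof:** Write $\Lambda=\Lambda_\gamma$. For (i), take all $q_i=1/2$ in (2). Every attribute probability is at least $1/(1+e^{2\Lambda})\ge\gamma^2$. Also $|\log(\alpha_k/\alpha_K)|\le(3M+1)\Lambda$ for all $k$, so $\alpha_k\ge e^{-(6M+2)\Lambda}/K\ge\gamma^{6M+3}$.

For (ii), let $h_1$ be the number of vectors of class 1. As long as $\min f\ge\Lambda$,
$$\partial S/\partial b=h_1-\sum_jP(1\mid x_j)\le h_1-(1-\gamma)N\le0 .$$
So if $\min f>\Lambda$, we can lower $b$ until $\min f=\Lambda$ without lowering the score. The case $\max f<-\Lambda$ is symmetric. We may thus assume $\min f\le\Lambda$ and $\max f\ge-\Lambda$.

For $\gamma'=\gamma^2/M$, Eq. (3) gives
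$$\Delta_{\gamma'}(w)\le M\gamma'e^{2\Lambda}=(1-\gamma)^2\le\log(1/\gamma)\le\Lambda_{\gamma'}-\Lambda .$$
Hence (4) holds at floor $\gamma'$, and Proposition 1 applies. □

Both conversions are explicit and can be carried out to any prescribed precision in polynomial time. This establishes the 'easy' column of Table 1.

## 5 Linear Constraints from Data

By (4), a floor asks for the positive weights to be large in total. We first show that it is hard to decide whether a linear system permits large weights. Deriving hardness of such problems from two-prover games is an idea found in Bellare & Rogaway (1995) for quadratic programs and in Brieden (2002) for norms over polytopes. We need a version with 0/1 coefficients that tolerates errors, and we prove it here.

We use the hardness of Label Cover (Arora *et al.*, 1998; Raz, 1998). An instance is a bipartite graph with edge set $E$ and a map $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $e=(u,v)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. For every $s_0>0$ there is an $R$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labeling satisfies more than a fraction $s_0$ of the edges. By duplicating left labels and taking disjoint copies, we may assume that $R$ is a power of two and that the instance is large.

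A *system* on $n$ coordinates consists of a family $\mathcal E$ of pairs that covers all coordinates, and a family $\mathcal I$ of sets. A vector $z\in\mathbf R^n$ *solves it up to* $V\ge0$ if
$$|z(T)|\le V\quad(T\in\mathcal E),\qquad z(T)\ge-V\quad(T\in\mathcal I).$$

**Lemma 2** *For every $s\in(0,1)$ there is a constant $C$ such that it is NP-hard to distinguish the following two kinds of systems with $O(n^2)$ constraints.*

*YES: there is an exact solution $z\in\{\pm1\}^n$ with $z_1=1$ and $\sum_iz_i=0$.*

*NO: for every $V\ge0$, every solution up to $V$ satisfies $z_1\ge-CV$ and $\|z\|_1\le n(s|z_1|+CV)$.*

**Proof:** Take a Label Cover instance with $s_0=s^2/4$. Let $H$ be an $R\times R$ Hadamard matrix, so its entries are $\pm1$ and $HH^\top=RI$. Introduce a scalar variable $t$ and a vector $\zeta_e\in\mathbf R^R$ for each edge, and put $\mu_e=H^\top\zeta_e/R$. For all labels $l$ and all edges $e,e'$, possibly equal, impose
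$$\begin{aligned}
&\mu_e(l)\ge0,\qquad \textstyle\sum_{l'}\mu_e(l')\le t,\\
&\mu_e(l)\le\mu_{e'}(l)&&\text{if $e,e'$ have the same left end},\\
&\mu_e(l)\le\textstyle\sum_{l':\,\pi_{e'}(l')=\pi_e(l)}\mu_{e'}(l')&&\text{if $e,e'$ have the same right end}.
\end{aligned}\tag{6}$$
After multiplication by $R$, each inequality says that a linear form in $(t,\zeta)$ is nonnegative. The form has at most $2R$ nonzero coefficients, all integers of absolute value at most $R$.

For each of the $1+R|E|$ scalar variables, create $R$ *positive* and $R$ *negative* coordinates. Thus $n=2R(1+R|E|)$. Coordinate 1 is the first positive coordinate of $t$. Let $\mathcal E$ contain all pairs of a positive and a negative coordinate of the same variable. Each form gives one set in $\mathcal I$: for a variable with coefficient $c$, the set contains $|c|$ of its coordinates with the sign of $c$.

Suppose some labeling satisfies all edges. Take $t=1$, and let $\mu_e$ be the point mass at the label of the left end of $e$. Then (6) holds and $\zeta_e=H\mu_e$ has entries $\pm1$. Give each positive coordinate the value of its variable, and each negative coordinate the opposite value. This is the YES case.

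Now suppose that no labeling satisfies more than a fraction $s^2/4$ of the edges, and let $z$ be a solution up to $V$. Read each variable off its first positive coordinate. Every coordinate is within $2V$ of its intended value, so (6) holds up to an error $\eta=O(V)$. In particular $\sum_l\mu_e(l)^+\le t'$, where $t'=t+(R+1)\eta$. Hence $t'\ge0$ and $z_1=t\ge-O(V)$.

Put $\nu_e(l)=(\mu_e(l)-\eta)^+$. We claim that the average of $\|\nu_e\|_2$ over the edges is at most $st'/2$. This is clear if $t'=0$. Otherwise, let each vertex fix an incident edge $e'$ and independently draw $l$ with probability at least $\mu_{e'}(l)^+/t'$. A left vertex takes the label $l$, and a right vertex takes $\pi_{e'}(l)$.

For an edge $e=(u,v)$, the last two lines of (6) show that the events "$u$ gets $l$" and "$v$ gets $\pi_e(l)$" each have probability at least $\nu_e(l)/t'$. So $e$ is satisfied with probability at least $\|\nu_e\|_2^2/t'^2$. The average of these numbers is at most $s^2/4$, and the claim follows by Cauchy–Schwarz.

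Finally, $\|\zeta_e\|_1\le R\|\mu_e\|_2\le R(\|\nu_e\|_2+\sqrt R\,\eta)$. Therefore
$$\|z\|_1\le2R\Big(|t|+\sum_e\|\zeta_e\|_1\Big)+2nV\le\Big(2R+\frac{sn}2\Big)|t|+O(nV).$$
For large instances $2R\le sn/2$, and we are in the NO case. □

We also need a way to prescribe log-odds by data. A *test* consists of $m_k$ copies of $(k,x)$ for each class $k$, all with the same $x$. With $m=\sum_km_k$, its *deficit* is
$$\sum_km_k\log\frac{m_k/m}{P(k\mid x,\Theta)}\ \ge0 .$$
If $D$ is a union of tests, then $S(D;\Theta)$ equals a constant $S^*$ minus the total deficit.

**Lemma 3** *Let $0<\eta\le1$, $Q>0$ and $k\neq K$. If a test has $m_k,m_K\ge12Q/\eta^2$ and deficit less than $Q$, then $|f_k(x)-\log(m_k/m_K)|\le\eta$.*

**Proof:** Let $\varphi(u)=m_k\log(1+e^{-u})+m_K\log(1+e^u)$. This convex function is minimized at $u^*=\log(m_k/m_K)$. By the chain rule for relative entropy, the deficit is at least $\varphi(f_k(x))-\varphi(u^*)$.

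We have $\varphi''(u^*)=m_km_K/(m_k+m_K)\ge6Q/\eta^2$ and $|(\log\varphi'')'|\le1$. So $\varphi''\ge2Q/\eta^2$ within distance 1 of $u^*$, and $\varphi(u^*\pm\eta)-\varphi(u^*)\ge Q$. □

We say that such a test *pins* $f_k(x)$ to $\log(m_k/m_K)$.

**Remark.** To obtain the gap in (1), it suffices to separate total deficit at most $Q-1/2$ from total deficit at least $Q$. Indeed, repeat the sample $r>(4N)^{1/\varepsilon}$ times, and choose a rational $\tau$ between $r(S^*-Q+1/4)$ and $r(S^*-Q+1/2)$. The two cases then have score at least $\tau$ and at most $\tau-r/4$, and $r/4>(rN)^{1-\varepsilon}$.

## 6 Constant Floors

In the remaining sections, asymptotic notation refers to $n\to\infty$ with the constants of the theorem held fixed, and $n$ is assumed large.

**Theorem 2** *Fix $0<\gamma'\le\gamma<1/2$ and $\varepsilon\in(0,1/2)$. For two-class samples in which each class has frequency at least $1/2-\varepsilon$, it is NP-hard to distinguish*
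$$\mathrm{OPT}_\gamma(D)\ge-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}_{\gamma'}(D)\le-N(\log2-\varepsilon).$$

In the first case the entire sequence of labels has conditional probability at least $1-\varepsilon$. In the second, the score per vector exceeds that of a fair coin by at most $\varepsilon$. Since $-N\log2\le\mathrm{OPT}_\gamma(D)\le0$ always, the gap is essentially the largest possible.

**Proof:** Choose a rational $\beta>0$ with $1/(2+2\beta)>\gamma$, and take a system from Lemma 2 with $s=\gamma'\beta/4$. Add $A=\lfloor\beta n\rfloor$ coordinates, called *anchors*, and add to $\mathcal E$ the pair $\{1,i\}$ for each anchor $i$. Note that $A\ge2$ and $sn\le\gamma'A/2$.

**Stage 1** We construct the sample. Let $g$ be a power of two, to be chosen below, and let $B=g^4$. Each coordinate $i$ becomes a block of attributes $x_{ij}$, $j\in\mathbf Z_B$, so $M=(n+A)B$.

We describe the data through three independent random objects:

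- a vector $y\in\{0,1\}^B$ of unbiased, 4-wise independent bits;
- a uniform shift $r\in\mathbf Z_B$;
- a uniformly placed cyclic interval $G$ of length $2g$ in $\mathbf Z_B$.

For $y$ we use the standard construction that takes one bit of each value of a random polynomial of degree at most 3 over the field with $B$ elements. There are then $B^6$ equally likely outcomes in all. A *group* consists of $B^6$ data vectors, one per outcome. Attributes not mentioned are 0. The groups are as follows.

(a) One group of class 1 has $x=0$. One group of class 2 has ones on $G$ in the first anchor block.

(b) For each $\{i,i'\}\in\mathcal E$, one group of class 1 has $x_{ij}=x_{i',j+r}=y_j$ for all $j$. One group of class 2 has the same entries and, in addition, ones on $G$ in a fixed anchor block other than $i$ and $i'$.

(c) For each $T\in\mathcal I$, one group of class 1 has ones on all the blocks of $T$.

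Repeat the two groups in (a) equally often, until they make up at least a fraction $1-\varepsilon/2$ of the sample. This ensures the stated class frequencies. Let $Q$ be the total number of groups, which does not depend on $g$. Take for $g$ the least power of two that is at least $(nQ)^2$. Then $N=QB^6$ is polynomial in $n$.

**Stage 2** Consider a YES system. Extend its solution by $z_i=-1$ on the anchors. At least a fraction $1/(2+2\beta)$ of the coordinates are positive, and at least half are negative.

Since $\delta_\gamma(\kappa)/\kappa\to\gamma$ as $\kappa\downarrow0$, there is a constant $\kappa\in(0,2\Lambda_\gamma]$ with $\delta_\gamma(\kappa)<\kappa/(2+2\beta)$. Set $w_{ij}=\kappa z_i$ and $b=\kappa g$. Then
$$\max f\ge\frac{\kappa M}{2+2\beta},\qquad -\min f\ge\frac{\kappa M}2-\kappa g,\qquad \Delta_\gamma(w)=M\delta_\gamma(\kappa).$$
As $g=o(M)$, Proposition 1 shows that $f$ can be represented with floor $\gamma$. Every vector of class 1 has $f\ge\kappa g$, and every vector of class 2 has $f=-\kappa g$. Hence $S\ge-Ne^{-\kappa g}\ge-\varepsilon$.

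**Stage 3** Consider a NO system and parameters with floor $\gamma'$. We may assume $S\ge-N\log2$, since otherwise there is nothing to prove. Then the mean loss in each group is at most $Q$. We show that the block means $z_i=B^{-1}\sum_jw_{ij}$ nearly solve the system. Put
$$W=\|w\|_1/B,\qquad U=2Q+2gW,\qquad V=7U/\sqrt B .$$

The loss is at least $f(x)^-$ for class 1 and at least $f(x)^+$ for class 2. The total weight $w(G)$ of the interval, in any block, satisfies $\mathbf E|w(G)|\le2gW$. Comparing the two groups in (a) gives $|b|\le U$. In the same way, the class 1 vectors of each pair in (b) satisfy $\mathbf E|f(x)|\le U$.

Fix such a pair and the shift $r$, and put $c_j=w_{ij}+w_{i',j+r}$. Then
$$Z:=f(x)-\mathbf E_yf(x)=\sum_jc_j(y_j-\tfrac12).$$
By 4-wise independence, $\mathbf E_yZ^2=\|c\|_2^2/4$ and $\mathbf E_yZ^4\le3(\mathbf E_yZ^2)^2$. Hölder's inequality, used as in the fourth moment method (Berger, 1997), gives
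$$2\,\mathbf E_y|f(x)|\ge\mathbf E_y|Z|\ge\frac{(\mathbf E_yZ^2)^{3/2}}{(\mathbf E_yZ^4)^{1/2}}\ge\frac{\|c\|_2}{2\sqrt3}\ge\frac{\|c\|_1}{2\sqrt{3B}} .$$
Averaging over $r$ and using $4\sqrt3<7$, we get $B^{-2}\sum_{j,j'}|w_{ij}+w_{i'j'}|\le V$. By the triangle inequality,
$$|z_i+z_{i'}|\le V,\qquad \frac1B\sum_j|w_{ij}-z_i|\le2V.\tag{7}$$
The second bound holds for every block, because the pairs cover all coordinates. Finally, the groups in (c) give $b+Bz(T)\ge-Q$, so $z(T)\ge-2U/B\ge-V$. Thus $z$ solves the system up to $V$.

**Stage 4** We show that the floor forces the weights to be tiny. By Lemma 2,
$$z_1\ge-CV,\qquad \sum_{i\le n}|z_i|\le n(s|z_1|+CV).$$
Each anchor has $z_i\le(C+1)V$ and $|z_i|\ge|z_1|-V$. The latter gives $A|z_1|\le W+AV$. Using (7) and $sn\le\gamma'A/2$, we obtain
$$\frac1B\sum_{i,j}w_{ij}^+\le sn|z_1|+O(nV)\le\frac{\gamma'}2W+O(nV).$$
On the other hand, (3) and (4) give
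$$\gamma'BW\le\Delta_{\gamma'}(w)\le\Lambda_{\gamma'}+b+\sum_{i,j}w_{ij}^+ .$$
Since $(\Lambda_{\gamma'}+|b|)/B=O(V)$, these two bounds imply
$$W=O(nV)=O\big(n(Q+gW)/g^2\big).$$
Now $n/g\to0$, so $W=O(nQ/g^2)$ and $gW=o(1)$.

By convexity, the loss is at least $\log2-f(x)/2$ for class 1 and at least $\log2+f(x)/2$ for class 2. The mean loss over the groups in (a) is therefore at least
$$\log2+\tfrac14\mathbf E\,w(G)\ge\log2-gW/2 .$$
All other losses are nonnegative. Hence $-S/N\ge(1-\varepsilon/2)(\log2-o(1))\ge\log2-\varepsilon$. □

## 7 The Need for the Floor $\gamma^2/M$

Theorem 1(ii) squares the floor and divides it by $M$. For polynomially small floors, neither loss can be avoided. We use the theorem of Håstad (1999), as derandomized by Zuckerman (2007). It states that for every $\rho\in(0,1/2)$ it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\rho}$ from those with no independent set larger than $n^\rho$.

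**Theorem 3** *Fix $a>0$ and $\xi\in(0,1)$. For two classes, the floor $\gamma=M^{-a}$ is hard to match at floor $\gamma'=\gamma^2/M^{1-\xi}$. This holds even if each class has frequency at least $1/4$.*

**Proof:** Choose a rational $\rho$ with $0<\rho<\min(a,\xi/3)$, and take a graph as above. Add a partner $v'$ for each vertex $v$, and join all the partners to each other, but to nothing else. Give each of the $2n$ vertices a block of $B=\lceil\log_2(16n^2)\rceil$ attributes. Add $\lceil n^{1-2\rho}\rceil$ further attributes, called *heavy*. Thus $n\le M=O(n\log n)$.

Put $\kappa=\log2$, and choose an integer $J$ with $2\Lambda_\gamma-2\le J\kappa\le2\Lambda_\gamma$. Write $e_i$ for the unit vectors. Using Lemma 3 with $Q=1$ and $\eta=1/(5B)$, pin

- $f(0)$ to $0$;
- $f(e_i)$ to $-J\kappa$, for each heavy attribute $i$;
- $f(e_i+e_{i'})$ to $-3\kappa$, for each original vertex $v$, each $i$ in its block and each $i'$ in the block of $v'$.

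These tests have polynomial size, since $2^J\le M^{2a}$. For each edge of the enlarged graph, add a test of four vectors of class 2 that have ones exactly on the blocks of its two ends. Finally, repeat the test at $x=0$ until it makes up at least half of the sample. Each class then has frequency at least $1/4$.

**Stage 1** Suppose that the original graph has an independent set $I$ with $|I|\ge n^{1-\rho}$. Set $b=0$ and give the heavy attributes weight $-J\kappa$. Give the attributes in the blocks of $v$ and $v'$ the weights
$$(\kappa,-4\kappa)\ \text{ if }v\in I,\qquad(-2\kappa,-\kappa)\ \text{ if }v\notin I .$$
All pinned values are met exactly. There are at most $n^2$ edges, and each edge vector has $f\le-B\kappa$. So the total deficit is at most $4n^22^{-B}\le1/4$.

All weights are at most $2\Lambda_\gamma$ in absolute value. By (3),
$$\Delta_\gamma(w)\le32nB\gamma+O(n^{1-2\rho}\log n)=o(Bn^{1-\rho}).$$
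Both $\max f$ and $-\min f$ are at least $\kappa Bn^{1-\rho}$. By Proposition 1, $f$ can be represented with floor $\gamma$.

**Stage 2** Suppose that no independent set of the original graph is larger than $n^\rho$, and that some parameters with floor $\gamma'$ have total deficit less than 1. Then all pinned values are met within $\eta$. In particular $|b|\le\eta$, and two weights in the same block differ by at most $2\eta$. Also, every edge vector has $f<-1$, because $4\log(1+e^{-1})>1$.

If two adjacent blocks both contained a positive weight, their edge vector would have $f\ge-\eta-4B\eta\ge-1$. So at most $n^\rho+1$ blocks contain a positive weight. The heavy weights are negative, and every weight is at most $2\Lambda_{\gamma'}=O(\log n)$. Hence
$$\Lambda_{\gamma'}+\max f=O(n^\rho\log^2n).$$

Each heavy attribute has $|w_i|\ge2\Lambda_\gamma-3$. Since $\gamma'/\gamma^2=M^{\xi-1}\le1$, it follows that
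$$\delta_{\gamma'}(w_i)=\log\big(1+\gamma'(e^{|w_i|}-1)\big)=\Omega(M^{\xi-1}).$$
Summing over the heavy attributes gives $\Delta_{\gamma'}(w)=\Omega(n^{\xi-2\rho}/\log n)$. As $\xi>3\rho$, this contradicts (4).

The total deficit is thus at least 1, and the Remark in Section 5 completes the proof. □

## 8 More Than Two Classes

With two classes, the proof of Theorem 1(ii) needed only that the range of $f$ comes close to zero. With three classes, the data can show class 1 tied with class 3 in one part of the attribute space, and class 2 tied with class 3 in a distant part, without showing all three tied anywhere. This makes an exponential difference.

**Theorem 4** *Fix $K\ge3$ and $\varepsilon\in(0,1)$. Given a sample in which all $K$ classes are equally frequent, and a rational $\tau$, it is NP-hard to distinguish the following cases.*

*(i) Some parameters with uniform class probabilities and all $p_{ki}\in[1/3,2/3]$ have score at least $\tau$.*

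*(ii) All parameters with $\min_k\alpha_k\ge e^{-M/100}$ have score less than $\tau-N^{1-\varepsilon}$, whatever their attribute tables.*

*In particular, every constant floor $\gamma\le1/K$ is hard to match at floor $e^{-M/100}$.*

**Proof:** Take a system from Lemma 2 with $s=1/50$. Put
$$\kappa=\log2,\quad \lambda=\log(4/3),\quad Q=2K|\mathcal I|+1,\quad B=10nQ,\quad \eta=1/n .$$
Each coordinate becomes a block of $B$ attributes, giving $M_0=nB$ *block attributes*. We add $A=M_0/10$ *anchor attributes*, so $M=1.1M_0$.

**Stage 1** We construct the sample. Let $x^1$ have ones exactly on the anchors, and let $x^2=0$. For $k=1,2$, the pinning tests on *side* $k$ contain equally many vectors of each of the classes $3,\dots,K$ and none of class $3-k$. Using Lemma 3, pin $f_k$ to

- $0$ at $x^k$;
- $-\kappa$ at each vector obtained from $x^k$ by flipping one anchor;
- $\kappa$ at each vector obtained from $x^k$ by switching on one attribute of block 1;
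- $0$ at each vector obtained from $x^k$ by switching on one attribute in each block of a pair in $\mathcal E$.

Use the same multiplicities on both sides. For each $T\in\mathcal I$ and $k=1,2$, add a single vector of class $k$, obtained from $x^k$ by switching on all the blocks of $T$.

Write $h_k$ for the class counts. So far $h_1=h_2$ and $h_3=\dots=h_K$. We equalize them by adding two kinds of small tests, always on both sides at once:

- A test at $x^k$ with one vector of each of the classes $k,3,\dots,K$. The two sides together change $h_1-h_K$ by $-1$.
- A test at $x^k$ with two attributes of block 1 switched on, having four vectors of class $k$ and one of each of the classes $3,\dots,K$. The two sides together change $h_1-h_K$ by $+2$.

Polynomially many such additions make all class counts equal.

**Stage 2** Consider a YES system with solution $z$. Give the attributes of block $i$ weight $\kappa z_i$ in both $f_1$ and $f_2$. Give the anchors weight $\kappa$ in $f_1$ and $-\kappa$ in $f_2$. Set $b_1=-\kappa A$, $b_2=0$, and $f_k=0$ for $k\ge3$.

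In every pinning or balancing test, the classes that occur have exactly the right odds, and the omitted class has log-odds at most $-\kappa(A-2)$. The total deficit of these tests is at most $N2^{2-A}=o(1)$. At each single vector the true class is a most probable one, so its deficit is at most $\log K$. The total deficit is thus at most $Q-1/2$.

We now choose the tables through (2). On the anchors take $q_i=1/2$, which gives the entries $1/3$, $1/2$ and $2/3$. Let $\Psi$ be the sum of $\psi(q_i,w_{1i})$ over the block attributes. Since $\psi(\frac12,\kappa)-\kappa=\psi(\frac12,-\kappa)=-\lambda$,
$$\log\frac{\alpha_1}{\alpha_K}=\log\frac{\alpha_2}{\alpha_K}=\Psi-\lambda A,\qquad \alpha_3=\dots=\alpha_K .$$

Half of the block attributes have weight $\kappa$ and half have weight $-\kappa$, and $\delta_{1/3}(\kappa)=\lambda$. By Lemma 1, tables with entries in $[1/3,2/3]$ can give $\Psi$ any value with $|\Psi|\le M_0(\kappa/2-\lambda)$. This includes $\lambda A=\lambda M_0/10$, because $(4/3)^{11}<2^5$. With that choice the class probabilities are uniform.

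**Stage 3** Consider a NO system, and any parameters with total deficit less than $Q$. We show that $\alpha_1$ or $\alpha_2$ is below $e^{-M/100}$. All pinned values are met within $\eta$.

Fix $k\in\{1,2\}$, and let $z_i$ be the mean weight of block $i$ in $f_k$. The pins give $|z_1-\kappa|\le2\eta$ and $|z(T)|\le2\eta$ for $T\in\mathcal E$. They also show that weights within a block differ by at most $4\eta$.

The single vector for $T\in\mathcal I$ has loss at least $-f_k(x)$, so $Bz(T)\ge-Q-\eta$. Hence $z$ solves the system up to $O(1/n)$. By Lemma 2,
$$\sum_{\text{block attributes }i}\psi(q_i,w_{ki})\le\sum_{\text{block attributes }i}|w_{ki}|\le M_0\big(\kappa/50+o(1)\big).\tag{8}$$

For each anchor $i$, the pins give $|w_{1i}-\kappa|\le2\eta$ and $|w_{2i}+\kappa|\le2\eta$. Together with the pins at $x^1$ and $x^2$, this yields $b_1+b_2=-\kappa A+o(M_0)$. Whatever the value of $q_i$,
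$$\psi(q_i,w_{1i})+\psi(q_i,w_{2i})\le\log\big((1+q_i)(1-q_i/2)\big)+4\eta\le\log\tfrac98+4\eta .\tag{9}$$

Now add the second equation of (2) for $k=1$ and $k=2$, and insert (8) and (9). Since $\log\frac98-\kappa=-2\lambda$,
$$\log\frac{\alpha_1\alpha_2}{\alpha_K^2}\le M_0\Big(-\frac\lambda5+\frac\kappa{25}+o(1)\Big)\le-0.028\,M_0 .$$
Therefore $\min(\alpha_1,\alpha_2)\le e^{-0.014M_0}<e^{-M/100}$.

So all parameters with $\min_k\alpha_k\ge e^{-M/100}$ have total deficit at least $Q$. The Remark in Section 5 gives the stated gap, and repeating the sample preserves its balance. □

Theorem 4 has a consequence that involves no floor at all. One might set the class probabilities to their observed frequencies and train only the attribute tables. For three or more classes, maximizing the supervised likelihood in this way is NP-hard, even to within $N^{1-\varepsilon}$.

## 9 Conclusion and Future Work

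We have shown that efficient supervised learning of Naive Bayes depends on the freedom to use very small probabilities. With two classes and a constant floor, it is NP-hard to beat a coin noticeably, even when an almost perfect fit exists. With two classes of frequency at least $\gamma=M^{-a}$, the floor $\gamma^2/M$ obtained from concave maximization is optimal up to an arbitrarily small power of $M$. With a fixed number of classes greater than two and constant $\gamma$, exponentially small class probabilities are unavoidable in the worst case, unless P = NP.

Several questions remain open. For two classes and constant $\gamma$, we have not located the threshold between constant floors and floors of order $1/M$. Our lower bounds apply to any algorithm for a family of networks that includes binary NB, but we have not determined the thresholds for other particular structures, such as a connected tree-augmented NB. Finally, our hard samples are constructed, and it would be useful to know under which conditions on a random sample a floor is harmless.
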